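# Convex Programs with Large Spectral Outliers at the Cost of Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing a strongly convex quadratic in $d$ variables plus an arbitrary separable convex function. Examples include the LASSO, nonnegative and box-constrained least squares, and the duals of kernel machines. Suppose that the Hessian has $k$ large eigenvalues of unrestricted size and that the others agree up to a constant factor. We give a randomized algorithm that finds the minimizer to accuracy $\epsilon$ with

$$\widetilde O\big(d^2+k^{\omega+\eta}\big)$$

arithmetic operations and scalar proximal steps, for every fixed $\eta>0$. This matches the conditionally optimal bound of Dereziński and Sidford for linear systems. With $s$ nonzeros per row of the Hessian, the cost is $\widetilde O(ds+(ks)^2+k^{\omega+\eta})$. Both bounds extend to nonsymmetric monotone problems.

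The key step is a solver for nonlinear low-rank subproblems. It shares one factorization of dimension $\widetilde O(k)$ among polynomially many adaptively chosen subproblems, even though their active constraints differ.

## Contents

1. Introduction
2. Preliminaries
3. Overview
4. Active Coordinates and Low-Rank Splitting
5. Frames and Long Steps
6. Nonlinear Endpoints and the Outer Iteration

Appendix A. Proofs of the Corollaries

## 1 Introduction

Least-squares problems in statistics and machine learning usually come with a penalty or a constraint on each coordinate. The LASSO adds an $\ell_1$ term, nonnegative regression adds sign constraints, and the dual of a kernel classifier adds a convex function of each multiplier. Each of these problems minimizes $\frac12z^\top Mz-b^\top z+g(z)$, where $g(z)=\sum_jg_j(z_j)$ is convex and may be nonsmooth or infinite.

When $g=0$, a few large eigenvalues are now known to be almost harmless. A dense system with $k$ outliers above a flat tail can be solved in $\widetilde O(d^2+k^\omega)$ time [DS25], following [DY24, DMY25]. Liu, Nguyen, Peng, and Yang [LNPY26] brought this line of work to sparse inputs. Both of the recent solvers make about $\sqrt{d/k}$ calls to a low-rank *endpoint* system. They can afford these calls because the endpoint is factored only once.

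A separable term defeats this plan. Preconditioning by a change of variables destroys separability. Keeping the variables turns each endpoint call into a convex program, whose active constraints change from call to call. Even one new factorization per call would cost $\sqrt{d/k}\,k^\omega$.

We show that, for dense inputs, the separable term nevertheless costs only polylogarithmic factors. We work with the optimality condition

$$b-Mz^*\in\partial g(z^*),\tag{1}$$

and allow $M$ to be nonsymmetric, so that saddle-point and complementarity problems are included. The closed proper convex functions $g_j$ are accessed through their scalar proximal maps.

**Theorem 1.1** (Main theorem)**.** *Let $M\in\mathbb R^{d\times d}$ satisfy $x^\top Mx\ge\|x\|^2$ for all $x$, and let $z^*$ solve (1). Let $k\in[d]$, $\kappa\ge1$, $\epsilon\in(0,1)$, and $R\ge\max\{2,\|M\|,\|b\|,\|z^*\|\}$ be given. For every fixed $\eta>0$, a randomized algorithm returns $\widetilde z$ with $\|\widetilde z-z^*\|\le\epsilon$ with high probability, within the following number of operations.*

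1. *If $\frac1d\sum_{i>k}\sigma_i(M)^2\le\kappa^2$, the number is*
$$\widetilde O\big(\kappa d^2+k^{\omega+\eta}\big).$$
2. *If $\sigma_{k+1}(M)\le\kappa$ and every row and column of $M$ has at most $s$ nonzeros, the number is*
$$\widetilde O\big(\kappa\,(ds+(ks)^2)+k^{\omega+\eta}\big).$$

*The notation $\widetilde O(\cdot)$ suppresses powers of $\log(dR/\epsilon)$.*

Operations are counted in exact real arithmetic, as in [DS25]. Unlike [LNPY26], we do not prove a bit-complexity bound. In the corollaries, $R$ bounds the norms of the data and of the primal and dual solutions.

**Corollary 1.2** (Penalized and constrained regression)**.** *Let $A\in\mathbb R^{n\times d}$ have $\sigma_d(A)\ge1$. With high probability, the minimizer of $\frac12\|Ax\|^2-b^\top x+g(x)$ can be found to accuracy $\epsilon$ using*

1. *$\widetilde O(\mathrm{nnz}(A)+\kappa d^2+k^{\omega+\eta})$ operations, if $\frac1d\sum_{i>k}\sigma_i(A)^2\le\kappa^2$;*
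2. *$\widetilde O(ns+k^2s^3+sk^{\omega+\eta})$ operations, if $\sigma_{k+1}(A)=O(1)$ and each row of $A$ has at most $s$ nonzeros.*

The second case is the matrix model of [LNPY26]. It places no restriction on the columns.

**Corollary 1.3** (Kernel machines and general losses)**.** *The following problems can be solved to accuracy $\epsilon$ with high probability.*

1. *Minimize $\frac12z^\top(Q+\varrho I)z-b^\top z+g(z)$, where $Q\succeq0$ is $n\times n$ and $\varrho>0$. The cost is $\widetilde O(n^2+d_\varrho^{\,\omega+\eta})$, where $d_\varrho$ is a given bound on the effective dimension $\mathrm{tr}(Q(Q+\varrho I)^{-1})$.*
2. *Minimize $\sum_if_i((Ax)_i)+\frac12\|x\|^2+g(x)$, where the $f_i$ are convex and $1$-smooth and $\frac1{n+d}\sum_{i>k}\sigma_i(A)^2\le\kappa^2$. The cost is $\widetilde O(\kappa(n+d)^2+k^{\omega+\eta})$, given the proximal maps of the convex functions $f_i^*(y)-y^2/2$.*

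The first case contains the duals of kernel logistic regression and of the squared-hinge support vector machine, without an offset.

**Comparison.** Table 1 lists the closest bounds for $\kappa=O(1)$.

| Method | Problem | Running time |
|---|---|---|
| Recursive preconditioning [DS25] | $g=0$, dense | $\widetilde O(d^2+k^\omega)$ |
| Sparse ridge chain [LNPY26] | $g=0$, row-sparse $A$ | $n^{o(1)}\widetilde O(ns+\sqrt{d/k}\,k^2+k^{\omega+\eta})$ |
| Long-step interior point [JKZ26] | Linear programs, no use of the spectrum | $\widetilde O(d^{\omega+o(1)})$ |
| Low-rank interior point [GSZ25] | Quadratic programs, Hessian given as an exact rank-$k$ product | $\widetilde O(dk^{(\omega+1)/2})$ |
| This work | Any separable $g$, dense | $\widetilde O(d^2+k^{\omega+\eta})$ |
| This work | Any separable $g$, sparse | $\widetilde O(ds+(ks)^2+k^{\omega+\eta})$ |

*Table 1: The second row counts bit operations. The other rows count arithmetic operations.*

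To apply a low-rank method to our problem, one would first compute a spectral-norm approximation of $M$. Block Krylov iteration [MM15] spends a $d\times d\times k$ matrix product on that step alone, or $k\cdot\mathrm{nnz}(M)$ operations on sparse inputs. Theorem 1.1 avoids both costs. Its dense bound is essentially optimal already for $g=0$, unless general $k\times k$ systems can be solved faster than matrices can be multiplied [DMY25, Theorem 7.1]. We make no optimality claim for the sparse bounds.

**When is the bound nearly linear?** Let $\kappa=O(1)$ and use $\omega\le9/4$ [Ope26, Pas26]. A dense instance is solved in $\widetilde O(d^2)$ operations whenever $k\le d^{0.888}$. For $s=d^x$ and $k=d^y$, the sparse bound is $\widetilde O(ds)$ when

$$y\le\min\Big\{\frac{1-x}2,\ \frac{1+x}{\omega+\eta}\Big\}.$$

**Related work.** Low-rank preconditioners have been used for composite problems in proximal methods [WZ19, MJ19] and in ADMM [ZFU22]. Their guarantees still depend polynomially on a condition number or on $1/\epsilon$. Interior-point methods remove that dependence, but known versions either pay for the ambient dimension [CLS21, LSZ19] or require exact low-rank structure [Gor12, GSZ25].

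Our outermost loop follows the architecture of Jiang, Kyng, and Zöcklein [JKZ26] for linear programming. They take logarithmically many long steps, use the $\ell_1$ stability of the central path, and recenter by mirror descent after one matrix inversion. Their recentering uses an explicit dense projection matrix, which is beyond our budget. The main new part of this paper is a recentering method that forms neither this matrix nor an exact Gram matrix of the low-rank factor. We also give a long-step scheme that needs only proximal maps.

The restriction of endpoint work to active coordinates, and the row sampling in Corollary 1.2(2), come from [LNPY26]. The two-sided sketch in Section 4 is in the style of [CW09]. The outer iteration adapts variance-reduced splitting [AMC21, AM22], with the random snapshots of [KHR20]. The hyperbolic mirror map is from [GHS20]. Adding noise to accurate solutions in order to reuse randomness appears in [JKSW25].

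### 1.1 Roadmap of the paper

Section 2 collects the scalar inequalities and sketching facts, and Section 3 outlines the argument. Section 4 splits off the outliers. Section 5 reduces (1) to logarithmically many centering systems. Section 6 solves these systems and proves Theorem 1.1. Appendix A derives the corollaries.

## 2 Preliminaries

### 2.1 Notations

Put $\ell=\lceil\log(dR/\epsilon)\rceil$. A quantity is *polynomial* if it is at most $e^{O(\ell)}$. *High accuracy* and *high probability* mean error and failure probability $e^{-C\ell}$, for any prescribed constant $C$. We may assume $\kappa\le R$.

The norm $\|\cdot\|$ is Euclidean or spectral. Scalar functions act on vectors entrywise. A square matrix $X$ is *monotone* if $x^\top Xx\ge0$ for all $x$.

**Cost model.** Arithmetic, comparisons, square roots, exponentials, logarithms, and uniform random reals have unit cost. So does a proximal call, which finds $z$ with $y\in z+t\,\partial g_j(z)$ for given $y$ and $t>0$. Products and pseudoinverses of matrices with dimensions $\widetilde O(k)$ cost $\widetilde O(k^{\omega+\eta})$ [IMH82].

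### 2.2 Curves and the Hyperbolic Divergence

A *curve* is a set $\{P(\xi)=(u(\xi),v(\xi)):\xi\in\mathbb R\}$, where $u$ and $v$ are nondecreasing and $u(\xi)+v(\xi)=\xi$. We use these standard facts [BC17].

- Curves are exactly the graphs of subdifferentials of closed proper convex functions on $\mathbb R$.
- Translating a curve or rescaling the axes by positive factors gives a curve.
- One proximal call finds the intersection of a curve with a line of negative slope.
- Problem (1) has a unique solution whenever $M+M^\top\succ0$.

**Lemma 2.1** (Chord inequality)**.** *If a curve contains the points $\pm(\alpha,\alpha')$ with $\alpha,\alpha'\ge0$, then each of its points $(X,Y)$ satisfies $XY\ge\alpha'|X|+\alpha|Y|-3\alpha\alpha'$.*

*Proof.* Between the two points, $|X|\le\alpha$ and $|Y|\le\alpha'$, which gives the claim. Beyond them, $XY=|X||Y|$ and $(|X|-\alpha)(|Y|-\alpha')\ge0$. □

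Throughout, $x=\sinh\theta$, with the same decorations on both letters. Define

$$D(\theta,\theta')=\cosh\theta-\cosh\theta'-x'(\theta-\theta').$$

**Lemma 2.2** (Hyperbolic divergence)**.** *For real arguments the following hold.*

1. $(\theta'-\theta)(x'-x^*)=D(\theta',\theta^*)-D(\theta,\theta^*)+D(\theta,\theta')$.
2. *If $\widetilde\theta=\sum_rt_r\theta_r$ is a convex combination, then $D(\widetilde\theta,\theta^*)=\sum_rt_r\big(D(\theta_r,\theta^*)-D(\theta_r,\widetilde\theta)\big)$.*
3. $(\theta-\theta')^2\le2D(\theta,\theta')$ *and* $(x-x')^2\le2\max\{\cosh\theta,\cosh\theta'\}\,D(\theta,\theta')$.
4. $\cosh\theta\le2D(\theta,\theta')+4\cosh\theta'$.

*Proof.* Parts 1 and 2 follow by expansion. For part 3, write $D(\theta,\theta')=\int_{\theta'}^\theta(\sinh r-x')\,dr$. On this interval the derivative of $\sinh$ lies between $1$ and $\max\{\cosh\theta,\cosh\theta'\}$.

For part 4, we may assume $r=|\theta|-|\theta'|>0$. Since $r\le e^r/4+1$ and $e^r\cosh\theta'\le2\cosh\theta$,

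$$x'(\theta-\theta')\le r\cosh\theta'\le\tfrac12\cosh\theta+\cosh\theta'.\qquad\square$$

### 2.3 Sketching Primitives

Let $\mathcal H$ consist of the first $m$ columns of the smallest $\pm1$ Walsh–Hadamard matrix of order at least $m$. A uniformly random row $q^\top$ of $\mathcal H$ satisfies $\mathbb E\,qq^\top=I$.

A *Hadamard sketch* $S$ with $r$ rows multiplies the columns of $\mathcal H$ by random signs, samples $r$ rows independently, and scales them by $r^{-1/2}$. Applying $S$ or $S^\top$ to a vector costs $\widetilde O(m+r)$.

**Lemma 2.3** (Ridge embedding [CNW16])**.** *Suppose $\sum_{i>k}\sigma_i(Y)^2\le k\vartheta^2$, where $\vartheta\ge0$. With high probability, a Hadamard sketch with $\widetilde O(k)$ rows satisfies, for all $x$,*

$$\big|\|SYx\|^2-\|Yx\|^2\big|\le\tfrac12\big(\|Yx\|^2+\vartheta^2\|x\|^2\big).$$

This is the bound $\|U^\top(S^\top S-I)U\|\le\frac16(\|U\|^2+\|U\|_F^2/k)$ of [CNW16], applied to $U=Y(Y^\top Y+\vartheta^2I)^{-1/2}$. When $\vartheta=0$, take $U$ to be an orthonormal basis for the range of $Y$.

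**Lemma 2.4** (Embedding with an $\ell_1$ ridge)**.** *Fix a subspace $\mathcal U\subseteq\mathbb R^m$ and an integer $k'\ge1$. Define the norm*

$$[x]^2=\|x\|^2+\frac1{k'}\min_{z\in\mathcal U}\|x-z\|_1^2.$$

*With high probability, a Hadamard sketch with $\widetilde O(\dim\mathcal U+k')$ rows satisfies $|x^\top(S^\top S-I)x'|\le\frac1{48}[x][x']$ for all $x,x'$.*

*Proof.* With high probability, $\widetilde O(r)$ sampled Hadamard rows have the restricted isometry property of order $r$, with any fixed constant [RV08; FR13, Chapter 12]. With random column signs, such a matrix preserves the norms of any fixed $e^{\Omega(r)}$ vectors up to a comparable constant, except with probability $e^{-\Omega(r)}$ [KW11].

Apply this to nets of the spaces $\mathcal U+\mathbb R^I$ with $|I|\le2k'$. We get $|x^\top(S^\top S-I)x'|\le\frac1{240}\|x\|\|x'\|$ whenever each of $x,x'$ is a vector of $\mathcal U$ plus a $k'$-sparse vector.

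For general $x=z+v$ with $z\in\mathcal U$, split $v$ into blocks $v_0,v_1,\dots$ of $k'$ entries, in decreasing order of magnitude, as in [CRT06]. Then $\sum_{i\ge1}\|v_i\|\le\|v\|_1/\sqrt{k'}$. For the best $z$,

$$\|z+v_0\|+\sum_{i\ge1}\|v_i\|\le\|x\|+2\|v\|_1/\sqrt{k'}\le\sqrt5\,[x].$$

Bilinearity finishes the proof. □

## 3 Overview

**Splitting.** Sketching gives $M=L+E$, where $L$ is monotone, has rank $\widetilde O(k)$, and is supported on $m$ active coordinates. Here $m=d$ for dense inputs and $m=3ks$ for sparse inputs. The columns of $E$ are short on average, but $\|E\|$ can be about $\kappa\sqrt{m/k}$.

**Frames.** A frame assigns an origin and two axis scales to each curve. It confines the solution to an $\ell_1$ ball of radius $O(m)$ in the rescaled coordinates. To obtain a frame with half the error budget, it suffices to solve a smoothed problem to constant $\ell_\infty$ accuracy. This tolerance lets us add a small multiple of $\operatorname{arsinh}$ to the equations, which makes mirror descent converge linearly. Only $O(\ell)$ frames are needed.

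**Outer iteration.** Within one frame, we treat $E$ by column sampling and $L$ implicitly. This takes $\widetilde O(\nu)$ steps, where $\nu\approx\kappa m/k$. Each step is a nonlinear endpoint system with a ridge of strength $\nu$. Its linear part is the same in every step.

**Endpoints.** On an $\ell_1$ ball of radius $\widetilde O(m)$, this ridge dominates $\|\cdot\|_1^2/k$ up to logarithmic factors. That is the error term in Lemma 2.4, so a sketched Gram matrix can replace the exact one. We then run $\widetilde O(k)$ mirror steps along random sign vectors, whose products with the small inverse are computed in advance. A lazily updated copy of the iterate makes the amortized cost of a step $\widetilde O(m)$.

**Running time.** The work on the active coordinates is $\widetilde O(mk)$ per endpoint, hence $\widetilde O(\kappa m^2)$ per frame. Each endpoint has a unique solution, which we compute to high accuracy. A little noise therefore hides the sketch from later steps. The $\widetilde O(k^{\omega+\eta})$ preprocessing is then needed only $O(\ell)$ times per frame.

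## 4 Active Coordinates and Low-Rank Splitting

In case 1 of Theorem 1.1, set $s=m=d$. In case 2, set $m=3ks$. We may assume $m\le d$, since otherwise case 1 gives the claimed bound. In both cases put $\rho=m/k$, so that $1\le\rho\le\min\{3s,d\}$.

**Lemma 4.1** (Few long columns)**.** *Suppose $X$ has at most $s$ nonzeros per row and $\sigma_{k+1}(X)\le\kappa$. Then at most $4ks/3$ columns of $X$ have norm above $2\kappa$. The other columns form a matrix of spectral norm at most $2\kappa\sqrt s$.*

*Proof.* Cauchy–Schwarz in each row gives $\|Xx\|^2\le s\sum_j\|Xe_j\|^2x_j^2$. This proves the second claim.

Let $Y$ consist of the $t$ long columns, normalized to unit length. The same inequality gives $\|Y\|^2\le s$. Also $\sigma_{k+1}(Y)\le1/2$. Hence $t=\|Y\|_F^2\le ks+t/4$. □

**Lemma 4.2** (Monotone splitting)**.** *With high probability, in $\widetilde O(ds+m^2+k^{\omega+\eta})$ operations, one can find a set $J$ of $m$ coordinates and a matrix $L=FWF^\top$ with the following properties. The matrix $F$ has $\widetilde O(k)$ columns and vanishes outside the rows in $J$, and $W$ is monotone. For a known $\widehat\kappa$ with $1\le\widehat\kappa=\widetilde O(\kappa)$, the residual $E=M-L$ satisfies*

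$$\|E\|^2\le\widehat\kappa^2\rho,\qquad\|E\|_F^2\le\widehat\kappa^2d.$$

*Proof.* In case 1, take $J=[d]$. In case 2, let $J$ contain the indices of all rows and columns of norm above $2\kappa$. This is possible by Lemma 4.1. The part of $M$ outside $J\times J$ is then the sum of a matrix of short columns and a submatrix of the short rows. It has squared spectral norm $O(\kappa^2s)$ and squared Frobenius norm $O(\kappa^2d)$.

It remains to approximate the monotone block $X=M_{JJ}$. With $\vartheta=\kappa\sqrt\rho$, it satisfies $\sum_{i>k}\sigma_i(X)^2\le k\vartheta^2$.

Let $Y$ be $X$ stacked on $X^\top$. Apply Lemma 2.3 to $Y$ with parameter $2k$, and set $F=(S_1Y)^\top$. Let $P$ be the orthogonal projector onto the range of $F$. Since $S_1Y(I-P)=0$, both $\|(I-P)X\|$ and $\|(I-P)X^\top\|$ are at most $\vartheta$.

Take independent sketches $S_2,S_3$, using the number of columns of $F$ (or $k$, if larger) as the parameter in Lemma 2.3. Put $G_i=F(S_iF)^+$ and $\Pi_i=G_iS_i$. Because $S_i$ embeds the range of $F$, we have $\Pi_iP=P$ and $\frac23P\preceq G_iG_i^\top\preceq2P$. For every matrix $Z$,

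$$\Pi_iZ-Z=G_iS_i(I-P)Z-(I-P)Z.$$

Take $Z=X^\top$ and apply Lemma 2.3 to $(I-P)Z$. This gives $\|X\Pi_2^\top-X\|=O(\vartheta)$.

Next take $Z=X\Pi_2^\top$. Its rank is at most that of $F$, and $\|(I-P)Z\|=O(\vartheta)$. Thus $L_0=\Pi_3X\Pi_2^\top$ satisfies $\|L_0-X\|\le C\vartheta$ for an absolute constant $C$.

Since $L_0=PL_0P$ and $X$ is monotone, $L=L_0+2C\vartheta G_2G_2^\top$ is monotone. It equals $FWF^\top$ for

$$W=(S_3F)^+(S_3XS_2^\top)(S_2F)^{+\top}+2C\vartheta(S_2F)^+(S_2F)^{+\top}.$$

The row and column spaces of $W$ lie in the range of $F^\top$, so $W$ is monotone too.

We have $\|X-L\|=O(\vartheta)$ and $\sigma_{i+\operatorname{rank}L}(X-L)\le\sigma_i(X)$. Therefore $\|X-L\|_F^2=\widetilde O(k\vartheta^2)=\widetilde O(\kappa^2m)$. The sketches cost $\widetilde O(m^2)$, and the remaining algebra has dimension $\widetilde O(k)$. □

## 5 Frames and Long Steps

### 5.1 Valid Frames

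Let $\Gamma_j$ be the graph of $\partial g_j$. We first bound its slopes. Replace $\Gamma_j$ by its image under $(z,w)\mapsto(z+\varepsilon w,\,w+\varepsilon z)$, with $\varepsilon=\epsilon/(100R^3)$. The image is a curve whose chords have slopes in $[\varepsilon,1/\varepsilon]$. Intersecting it with a line of negative slope still takes one proximal call.

The new solution is $z+\varepsilon w$, where $w\in\partial g(z)$ and $(I+\varepsilon M)w=b-(M+\varepsilon I)z$. Monotonicity gives

$$\|w\|\le R+(R+1)\|z\|,\qquad\|z-z^*\|\le\varepsilon\|z+Mw\|.$$

Hence the solution moves by at most $\epsilon/2$. From now on $\Gamma_j$ and $z^*$ refer to the new problem, $R$ is doubled, and $w^*=b-Mz^*$.

Give coordinate $j$ the weight $\chi_j=1$ if $j\in J$, and $\chi_j=m/d$ otherwise. Write $\langle\cdot,\cdot\rangle_\chi$, $\|\cdot\|_\chi$, and $D_\chi$ for the weighted inner product, norm, and sum of divergences. We will fix a small absolute constant $\lambda\le1/8$, and then a large absolute constant $K\ge4/\lambda^2$. Put $G=K\sum_j\chi_j$, so that $Km\le G\le2Km$.

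**Definition 5.1** (Frame)**.** *A frame at level $\mu>0$ consists of a center $(z^0,w^0)$ and positive scales with $a_jc_j=\mu\chi_j$. The frame coordinates of a point $(z,w)\in\Gamma_j$ are $u=(z-z_j^0)/a_j$ and $v=(w-w_j^0)/c_j$. Set*

$$\gamma_j=\sup_{(u,v)\in\Gamma_j}\big(|u|+|v|-uv\big),\qquad\beta=\mu m/R^2.$$

*The frame is valid if*

$$\sum_j\chi_j\gamma_j\le G\qquad\text{and}\qquad\|w^0+(M+2\beta I)z^0-b\|^2\le\beta\mu G.$$

Every curve meets the line $u+v=0$, so $\gamma_j\ge0$.

**Lemma 5.2** (Initialization and accuracy)**.** *A valid frame at level $\mu=R^3/m$, with polynomial scales and inverse scales, can be found in $\widetilde O(d)$ operations. Every valid frame satisfies*

$$(1+\beta)\|z^0-z^*\|^2\le4\mu G,\qquad\|r\|^2\le16\beta\mu G,$$

*where $r=w^0+(M+\beta I)z^0-b$.*

*Proof.* At the initial level, $\beta=R$. Use the coordinates $(\sqrt R\,z,\,w/\sqrt R)$, and write $P_j(\xi)-P_j(-\xi)=2(\alpha,\alpha')$. Both $\alpha$ and $\alpha'$ are nondecreasing and $1$-Lipschitz in $\xi\ge0$, and $\varepsilon\xi^2/4\le\alpha\alpha'\le\xi^2/4$. Bisection finds $\xi$ with $\alpha\alpha'\in[\mu\chi_j,2\mu\chi_j]$ in $O(\ell)$ steps.

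Use the midpoint of this chord as the center, and set $a_j=\alpha/\sqrt R$. Lemma 2.1 gives $\gamma_j\le6$.

The midpoint and $P_j(0)$ both have coordinate sum zero, and $P_j(0)$ lies in the rectangle spanned by the chord. They therefore differ by at most $\min\{\alpha,\alpha'\}\le\sqrt{2\mu\chi_j}$ in each coordinate. In these coordinates $(z^*,w^*)$ has norm $O(R^{3/2})$. So does $(P_j(0))_j$, since each $P_j$ is $1$-Lipschitz. Thus $\|z^0\|=O(R)$ and $\|w^0\|=O(R^2)$. As $\beta\mu G\ge KR^4$, the frame is valid for large $K$.

Now take any valid frame. Put $y=z^0-z^*$ and $r'=r+\beta z^0$. The definition of $\gamma_j$ gives $\langle y,w^0-w^*\rangle\ge-\mu G$. Substituting $w^0-w^*=r'-My-2\beta z^0$ yields

$$(1+2\beta)\|y\|^2\le\mu G+\|y\|(\|r'\|+2\beta R)\le\mu G+3\sqrt{\beta\mu G}\,\|y\|\le4\mu G+\beta\|y\|^2.$$

Finally, $\|r\|\le\|r'\|+\beta\|y\|+\beta R\le4\sqrt{\beta\mu G}$. □

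Fix a valid frame. Let $\mathsf M,\mathsf L,\mathsf E,\mathsf A$ be the images of $M+\beta I,\,L,\,E,\,I$ under $X\mapsto\operatorname{diag}(c)^{-1}X\operatorname{diag}(a)$. Put $\mathsf r=\operatorname{diag}(c)^{-1}r$ and

$$\|p\|_a^2=\langle p,\mathsf Ap\rangle_\chi=\|\operatorname{diag}(a)p\|^2/\mu.$$

In frame coordinates, the relation $w=b-(M+\beta I)z$ consists of the pairs $(p,-\mathsf Mp-\mathsf r)$. By Lemma 5.2,

$$\langle p,\mathsf Mp+\mathsf r\rangle_\chi\ge(1+\beta)\|p\|_a^2-4\sqrt{\beta G}\,\|p\|_a\ge(1+\beta/2)\|p\|_a^2-8G.\tag{2}$$

### 5.2 Halving the Level

Let $P_j$ now parametrize $\Gamma_j$ in frame coordinates. Define the *smoothed curve*

$$(\widehat u_j(\xi),\widehat v_j(\xi))=\tfrac12\big(P_j(\xi-4/\lambda)+P_j(\xi+4/\lambda)\big).$$

**Definition 5.3** (Centering pair)**.** *A pair $(p,\xi)\in\mathbb R^d\times\mathbb R^d$ is centering if, for every $j$,*

$$|p_j-\widehat u_j(\xi_j)|\le\lambda/2\qquad\text{and}\qquad|(\mathsf Mp+\mathsf r)_j+\widehat v_j(\xi_j)|\le\lambda/2.$$

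**Lemma 5.4** (Long step)**.** *Every centering pair satisfies*

$$\sum_j\chi_j\big(|\widehat u_j(\xi_j)|+|\widehat v_j(\xi_j)|\big)+(2+\beta)\|p\|_a^2\le22G.\tag{3}$$

*Given such a pair, a valid frame at level $\mu/2$ can be computed in $O(ds)$ operations. Each scale changes by a constant factor.*

*Proof.* Put $(u^1,v^1)=(p,-\mathsf Mp-\mathsf r)$. We work in one coordinate and omit its index. The chord defining $(\widehat u,\widehat v)$ has endpoints $(u^\pm,v^\pm)=(\widehat u,\widehat v)\pm(\alpha,\alpha')$, where $\alpha,\alpha'\ge0$ and $\alpha+\alpha'=4/\lambda$. Set $\zeta=\widehat u\widehat v+\alpha\alpha'+\gamma$. Then

$$\zeta\pm(\alpha\widehat v+\alpha'\widehat u)=u^\pm v^\pm+\gamma\ge|u^\pm|+|v^\pm|.\tag{4}$$

Averaging the two inequalities gives $\zeta\ge|\widehat u|+|\widehat v|$. The centering condition now implies

$$\zeta/2-\alpha\alpha'-\gamma-1\le u^1v^1\le2\zeta+1.$$

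Sum the lower bound with weights $\chi$, and use (2) and $\alpha\alpha'\le K$. We obtain

$$\sum_j\chi_j\zeta_j+(2+\beta)\|p\|_a^2\le22G,$$

which proves (3).

We also need

$$\alpha|\widehat v|+\alpha'|\widehat u|\le\zeta+\gamma+2\alpha\alpha'.\tag{5}$$

If $\widehat u\widehat v\ge0$, this follows from (4). Otherwise (4) bounds the difference of the two terms by $\zeta$. Also $|\widehat u\widehat v|\le\alpha\alpha'+\gamma$, because $\zeta\ge0$. The smaller term is thus at most $\sqrt{\alpha\alpha'|\widehat u\widehat v|}\le\alpha\alpha'+\gamma/2$, which gives (5).

Take $(1-\lambda)(u^1,v^1)$ as the new center. For $(u,v)\in\Gamma$, let $(X,Y)$ be its offset from $(\widehat u,\widehat v)$, and let $(X',Y')$ be its offset from the new center. Expansion gives

$$X'Y'=(1-\lambda)(u-u^1)(v-v^1)+\lambda uv-\lambda(1-\lambda)u^1v^1.$$

Lemma 2.1 and the definition of $\gamma$ give, respectively,

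$$(u-u^1)(v-v^1)\ge(\alpha'-\tfrac\lambda2)|X|+(\alpha-\tfrac\lambda2)|Y|-3\alpha\alpha'-1,$$

$$uv\ge|X|+|Y|-\zeta-\gamma.$$

Moreover, $|X'|\le|X|+\lambda|\widehat u|+\lambda$ and $|Y'|\le|Y|+\lambda|\widehat v|+\lambda$. Together with (5), these bounds yield

$$X'Y'\ge\frac{\alpha'+\lambda}2|X'|+\frac{\alpha+\lambda}2|Y'|-C\big(\lambda(\zeta+\gamma)+\lambda^{-2}\big),\tag{6}$$

where $C$ does not depend on $\lambda$ or $K$.

If $\alpha\ge\alpha'$, then $\alpha\ge2/\lambda$, and we take the new scales $(a/\lambda,\lambda c/2)$. The new coordinates are $(\lambda X',2Y'/\lambda)$. Otherwise we take $(\lambda a/2,c/\lambda)$. In both cases (6) shows that the new value of $\gamma$ is at most $2C(\lambda(\zeta+\gamma)+\lambda^{-2})$.

The weighted sum of these values is at most $2C(23\lambda+\lambda^{-2}/K)G$. This is at most $G$ for suitable $\lambda$ and $K$. The new ridge is $\beta/2$, so the residual in Definition 5.1 becomes $\lambda r$. Its squared norm is at most $16\lambda^2\beta\mu G\le(\beta/2)(\mu/2)G$. □

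### 5.3 The Centering System

From here on, $x=(u,v)\in\mathbb R^{2d}$ is a free variable, and $\theta=(\theta^u,\theta^v)=\operatorname{arsinh}x$. Its offset from the smoothed curves is

$$e(u,v)=u-\widehat u(u+v)=\widehat v(u+v)-v.$$

For $\sigma>0$, consider the system

$$\begin{aligned}u-p+e(u,v)+\sigma\theta^u&=0,\\ u-p-e(u,v)+\sigma\theta^v&=0,\\ v-(u-p)+\mathsf Mp+\mathsf r&=0.\end{aligned}\tag{7}$$

Let $\Delta$ denote the difference between two points. In each coordinate, $(\Delta u-\Delta e)(\Delta v+\Delta e)=\Delta\widehat u\,\Delta\widehat v\ge0$. That is,

$$\Delta u\,\Delta v+(\Delta u-\Delta v)\Delta e\ge(\Delta e)^2.\tag{8}$$

Hence the map $\mathcal F(u,v,p)=(u-p+e,\ u-p-e,\ v-u+p)$ satisfies, in each coordinate,

$$\Delta(u,v,p)\cdot\Delta\mathcal F\ge(\Delta u-\Delta p)^2.\tag{9}$$

It follows that the left side of (7) is continuous, strictly monotone, and coercive in the weighted inner product. So (7) has a unique solution $(\theta^*,p^*)$.

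**Lemma 5.5** (Centering system)**.** *For a suitable $\sigma=\Theta(1/\ell)$,*

$$D_\chi(0,\theta^*)+\langle\mathbf 1,\cosh\theta^*\rangle_\chi+\|u^*-p^*\|_\chi^2+(1+\beta)\|p^*\|_a^2=O(m\ell).$$

*Any high-accuracy approximation $(\theta,p)$ of the solution gives a centering pair $(p,u+v)$.*

*Proof.* The smoothed curves meet the relation $v=-\mathsf Mu-\mathsf r$ at a point $x^\circ=(u^\circ,v^\circ)$. With $p^\circ=u^\circ$, this point solves (7) for $\sigma=0$. By (3), its weighted $\ell_1$ norm is $O(m)$. Its entries are therefore $O(d)$, and $D_\chi(0,\theta^\circ)=O(m\ell)$.

Subtracting the two systems and using (9) gives $\langle\theta^*,x^*-x^\circ\rangle_\chi\le0$. By Lemma 2.2(1),

$$D_\chi(0,\theta^*)+D_\chi(\theta^*,\theta^\circ)\le D_\chi(0,\theta^\circ).$$

Lemma 2.2(4) now gives $\langle\mathbf 1,\cosh\theta^*\rangle_\chi=O(m\ell)$. Thus $\|\theta^*\|_\infty=O(\ell)$, with a constant independent of $\sigma$. Choose $\sigma$ so that $\sigma\|\theta^*\|_\infty\le\lambda/4$.

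At the solution, (7) implies

$$p=\widehat u+\sigma\theta^v,\qquad-\mathsf Mp-\mathsf r=\widehat v+\sigma\theta^u,\qquad u-p=-\tfrac\sigma2(\theta^u+\theta^v).$$

So $(p^*,u^*+v^*)$ is centering with slack $\lambda/4$. The last identity and (3) give the remaining bounds. The slack absorbs a high-accuracy error, since $\|\mathsf M\|$ and $\|x^*\|$ are polynomial. □

## 6 Nonlinear Endpoints and the Outer Iteration

### 6.1 Reduction to Endpoint Systems

Set $\nu=100\widehat\kappa\rho$ and $N=C_0m\ell$, where $C_0$ is a large constant.

**Definition 6.1** (Endpoint system)**.** *The endpoint system with input $(\theta^{\mathrm c},f)$ is*

$$\mathcal F(u,v,p)+\big(\nu(\theta-\theta^{\mathrm c}),\ (\mathsf L+(\beta+\nu)\mathsf A)p+f\big)=0.\tag{10}$$

*Like (7), it has a unique solution. The input is tame if this solution satisfies*

$$\langle\mathbf 1,\cosh\theta\rangle_\chi\le N,\qquad\|u-p\|_\chi^2+(\beta+\nu)\|p\|_a^2\le\nu N.$$

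We estimate all $\|Ee_j\|^2$ within a factor of two by a Johnson–Lindenstrauss projection, using $O(\ell)$ products with $E^\top$. Let $\operatorname{Sp}(y)$ be the unbiased estimate of $y$ from $\lceil4d/\rho\rceil$ coordinates, sampled independently in proportion to these estimates. Coordinates with $Ee_j=0$ are ignored. Then $E\operatorname{Sp}(y)$ has mean $Ey$, and

$$\mathbb E\|E\operatorname{Sp}(y)-Ey\|^2\le\widehat\kappa^2\rho\|y\|^2.\tag{11}$$

> **SampledCentering: Solving the centering system through endpoints.**
>
> **Input:** a valid frame and the splitting $M=L+E$.
>
> **Output:** an approximation of $(\theta^*,p^*)$.
>
> **Guarantee:** with probability at least $0.97$, every endpoint input is tame and the output has high accuracy.
>
> **Description:** Set $\pi=1/(2\rho)$, $\theta_0=0$, and $p_{-1}=p_0=\bar p_0=0$. For $t=0,\dots,T-1$:
>
> 1. Form $\theta^{\mathrm c}=(1-\sigma/\nu)\theta_t$ and
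> $$f=\mathsf r+\mathsf E\bar p_t+\mathsf E\operatorname{Sp}(2p_t-p_{t-1}-\bar p_t)-\nu\mathsf A\big((1-\pi)p_t+\pi\bar p_t\big).$$
> 2. Let $(\theta^+,p^+)$ be the exact solution of (10). Add independent uniform noise from $[-\varsigma,\varsigma]$ to each entry, and call the result $(\theta_{t+1},p_{t+1})$.
> 3. With probability $\pi$ set $\bar p_{t+1}=p_{t+1}$. Otherwise set $\bar p_{t+1}=\bar p_t$.
>
> Return $(\theta_T,p_T)$.

**Lemma 6.2** (Outer iteration)**.** *SampledCentering satisfies its guarantee for some $T=\widetilde O(\nu)$ and some inverse-polynomial $\varsigma>0$.*

*Proof.* Put $y_t=\operatorname{diag}(a)(p_t-p^*)/\sqrt\mu$, and define $\bar y_t$ and $y^+$ in the same way. Let $\delta_t=y_t-y_{t-1}$ and $\delta^+=y^+-y_t$. Let $V_t=D_\chi(\theta_t,\theta^*)$ and $V^+=D_\chi(\theta^+,\theta^*)$. Finally, set

$$Z^+=\frac1\nu\Big(\|(u^+-p^+)-(u^*-p^*)\|_\chi^2+\beta\|y^+\|^2\Big).$$

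We first analyze one step without the added noise. Expectations are conditional on the past.

Subtract (7) from (10), take the weighted inner product with the difference of the solutions, and divide by $\nu$. By (9) and Lemma 2.2(1),

$$Z^++V^+-\Big(1-\frac\sigma\nu\Big)V_t+\frac1\nu\big\langle y^+,\,My^+-E\delta^++E\delta_t+\mathsf n\big\rangle+\big\langle y^+,\,y^+-(1-\pi)y_t-\pi\bar y_t\big\rangle\le0.$$

Here $\mathsf n$ is the sampling error in (11) for the vector $2y_t-y_{t-1}-\bar y_t=(y^+-\bar y_t)-\delta^++\delta_t$.

Twice the last inner product equals

$$\|y^+\|^2-(1-\pi)\|y_t\|^2-\pi\|\bar y_t\|^2+(1-\pi)\|\delta^+\|^2+\pi\|y^+-\bar y_t\|^2.$$

Since $\|E\|\le\nu/100$,

$$\tfrac1\nu\langle y^+,E\delta_t\rangle\ge\tfrac1\nu\langle y_t,E\delta_t\rangle-\tfrac1{200}\big(\|\delta^+\|^2+\|\delta_t\|^2\big).$$

Since $\mathsf n$ has mean zero, (11) gives

$$\tfrac1\nu\mathbb E\langle y^+,\mathsf n\rangle=\tfrac1\nu\mathbb E\langle\delta^+,\mathsf n\rangle\ge-\mathbb E\Big[\tfrac1{32}\|\delta^+\|^2+\tfrac\pi{200}\big(\|y^+-\bar y_t\|^2+\|\delta^+\|^2+\|\delta_t\|^2\big)\Big].$$

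Substitute these estimates and $\langle y^+,My^+\rangle\ge\|y^+\|^2$. Then add $\frac12+\frac\rho\nu$ times the identity $\mathbb E\|\bar y^+\|^2=(1-\pi)\|\bar y_t\|^2+\pi\,\mathbb E\|y^+\|^2$ for the new snapshot. For the potential

$$\Phi_t=\Big(1-\frac\sigma\nu\Big)V_t+\frac{1-\pi}2\|y_t\|^2+\Big(\frac12+\frac\rho\nu-\frac1{2\nu}\Big)\|\bar y_t\|^2-\frac1\nu\langle y_t,E\delta_t\rangle+\frac1{10}\|\delta_t\|^2,$$

the result is

$$\mathbb E\Big[\Phi^++Z^++\frac\sigma\nu V^++\frac{\|y^+\|^2+\|\bar y^+\|^2}{2\nu}+\frac{\|\delta^+\|^2}{10}\Big]\le\Phi_t.$$

The potential is within a constant factor of $V_t+\|y_t\|^2+\|\bar y_t\|^2+\|\delta_t\|^2$. The last three terms in the expectation therefore sum to $\Omega(\sigma/\nu)\Phi^+$.

Now include the noise. By Lemma 2.2(4), for any inverse-polynomial $\iota$ there is an inverse-polynomial $\varsigma$ with $|\Phi_{t+1}-\Phi^+|\le\iota(1+\Phi^+)$. Write $Z_{t+1}=Z^+$. For small $\iota$ and an absolute constant $c>0$,

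$$\mathbb E\big[(1+c\sigma/\nu)\Phi_{t+1}+Z_{t+1}\big]\le\Phi_t+2\iota.$$

Lemma 5.5 gives $\Phi_0=O(m\ell)$. Take $T=O(\nu\ell/\sigma)$, and then take $\iota$ small enough. Markov's inequality and Lemma 2.2(3) show that the output has high accuracy with probability at least $0.99$.

The process $\Phi_t+\sum_{t'\le t}Z_{t'}+2\iota(T-t)$ is a nonnegative supermartingale. With probability at least $0.99$, it is $O(m\ell)$ at all times. On that event, Lemmas 2.2(4) and 5.5 show that every input is tame, provided $C_0$ is large enough. □

### 6.2 A Reusable Endpoint Solver

**Lemma 6.3** (Endpoint solver)**.** *Given a valid frame, one can draw a random seed and preprocess it in $\widetilde O(mk+k^{\omega+\eta})$ operations. Afterwards, a deterministic routine processes any endpoint input in $\widetilde O(d+mk)$ operations. For each fixed tame input, with high probability over the seed, it returns the solution of (10) to high accuracy.*

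*Proof.* We treat the inactive coordinates directly, then describe and analyze an iteration on $J$.

**Inactive coordinates.** For $j\notin J$, the three equations at coordinate $j$ involve no other coordinate. Eliminate $p_j$ using the third equation. By (9), the remaining map of $(u_j,v_j)$ is monotone plus $\nu\operatorname{arsinh}$. Tameness places its zero in a square of polynomial size. On that square, its Lipschitz constant and inverse strong monotonicity constant are polynomial.

For fixed $v_j$, bisection solves the first equation for $u_j$, clipped to the square. Along these solutions the second component is strongly increasing in $v_j$. Nested bisection therefore reaches high accuracy in $O(\ell^2)$ operations.

**The active system.** Restrict all vectors to $J$, where $\chi_j=1$. Replace $F$ by $\operatorname{diag}(a)F/\sqrt\mu$, so that $\mathsf L=FWF^\top$. Put $\Lambda=(\beta+\nu)\mathsf A$ and $B=(I+\Lambda)^{-1/2}$. The matrix $B$ is diagonal with entries in $(0,1]$.

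Introduce $y=WF^\top p$ and $\tau=B(v+Fy+f)$. The third block of (10) says $p=B(Bu-\tau)$, and the system becomes

$$\begin{gathered}\phi+\nu(\theta-\theta^{\mathrm c})=0,\qquad y=WF^\top B(Bu-\tau),\\ \text{where}\quad\phi=\big((I-B^2)u+B\tau+e,\ \ (I-B^2)u+B\tau-e\big).\end{gathered}\tag{12}$$

For the rest of this proof, a star denotes the solution of (12). We have $\tau^*=B(u^*-p^*)-B\Lambda p^*$. Tameness thus gives

$$\sum_i\cosh\theta_i^*\le N,\qquad\|\tau^*\|^2\le2\nu N,$$

where $i$ ranges over the $2m$ entries of $\theta$.

Choose a large constant $C_1$ and then a small constant $c_1$. Set

$$\Theta=300N\ln(2N),\quad N'=2\Theta+4N,\quad k'=\Big\lceil\frac{4N'}\nu\Big\rceil,\quad h=\frac{c_1}{N'+\nu\ln(2N)}.$$

Since $\nu\ge m/k$, both $k'$ and $1/(h\nu)$ are $\widetilde O(k)$. Let $\mathcal U$ be spanned by $Bf$ and the columns of $BF$. Let $S$ be a sketch satisfying Lemma 2.4 for $\mathcal U$ and $k'$. The distribution of $S$ does not depend on $f$.

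The iteration keeps $\theta$, a lazy copy $\bar\theta$ with $(\bar u,\bar v)=\sinh\bar\theta$, and a snapshot $\tau^{\mathrm s}\in\mathbb R^m$. These determine $\bar y$ and $\bar\tau$ through the sketched equations

$$\bar\tau=B(\bar v+F\bar y+f),\qquad\widetilde\tau=\tau^{\mathrm s}+S^\top S(\bar\tau-\tau^{\mathrm s}),\qquad\bar y=WF^\top B(B\bar u-\widetilde\tau).\tag{13}$$

Explicitly, $\bar y=Z\psi$, where

$$Z=\big(I+W(SBF)^\top(SBF)\big)^{-1}W,$$

$$\psi=F^\top B\big(B\bar u-\tau^{\mathrm s}-S^\top S(B\bar v+Bf-\tau^{\mathrm s})\big).$$

The inverse exists. Indeed, put $\widehat F=SBF$ and suppose $y+W\widehat F^\top\widehat Fy=0$. Taking the inner product with $\widehat F^\top\widehat Fy$ and using the monotonicity of $W$ gives $\widehat Fy=0$. Hence $y=0$.

> **LazyEndpoint: One run on the active coordinates.**
>
> **Input:** an endpoint input $(\theta^{\mathrm c},f)$.
>
> **Output:** an approximate solution of (10) on $J$.
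>
> **Guarantee:** for a fixed tame input, the output has high accuracy with probability at least $0.9$.
>
> **Description:** Start from $\theta=\bar\theta=0$ and $\tau^{\mathrm s}=0$. Repeat $T'=O(\ell/(h\nu))$ times:
>
> 1. Take a uniformly random row $q^\top$ of $\mathcal H$. Take a uniformly random row of $S$ and rescale it to a sign vector $q'^\top$.
> 2. With $\bar e=e(\bar u,\bar v)$, form
> $$\widehat\phi^{\,u}=(I-B^2)\bar u+\bar e+B\big(\tau^{\mathrm s}+qq^\top(\bar\tau-\tau^{\mathrm s})\big),$$
> $$\widehat\phi^{\,v}=(I-B^2)\bar u-\bar e+B\big(\tau^{\mathrm s}+q'q'^\top(\bar\tau-\tau^{\mathrm s})\big).$$
> 3. Set $\Omega_i=\cosh\theta_i+\cosh\bar\theta_i$ and $\pi_i=C_1h(\Omega_i+\nu)$. Make the following updates simultaneously:
>    - $\theta_i\leftarrow\theta_i-h\big(\widehat\phi_i+\nu(\theta_i-\theta_i^{\mathrm c})\big)-\pi_i(\theta_i-\bar\theta_i)$;
>    - $\bar\theta_i\leftarrow\theta_i$, with probability $\pi_i+h\nu/2$;
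>    - $\tau^{\mathrm s}\leftarrow\bar\tau$, with probability $h\nu$.
>
> Return $\theta$ and $p=B(B\sinh\theta^u-\tau^{\mathrm s})$. Abort if $\sum_i\Omega_i>2N'$ at any time.

**Potential.** Let $\Delta$ denote a barred quantity minus its starred value. Put $\Delta^{\mathrm s}=\tau^{\mathrm s}-\tau^*$. Define $V_i=D(\theta_i,\theta_i^*)$ and $\bar V_i=D(\bar\theta_i,\theta_i^*)$, with sums $V$ and $\bar V$. Set

$$\Psi=V+\bar V+\frac{[\Delta^{\mathrm s}]^2}{4\nu},\qquad\mathcal D=\|\Delta\tau\|^2+\|\Delta e\|^2+\Delta u^\top(I-B^2)\Delta u,$$

$$\mathcal Q=\mathcal D+\nu\bar V+[\Delta^{\mathrm s}]^2.$$

Initially $V=\bar V\le N\ln(2N)$, and $[\Delta^{\mathrm s}]^2\le2\nu N+N^2/k'\le3\nu N$. So $\Psi_0\le\Theta/100$.

Consider a step that starts with $\Psi\le\Theta$. By Lemma 2.2(4), $\sum_i\cosh\theta_i$ and $\sum_i\cosh\bar\theta_i$ are at most $N'$. In particular, $\pi_i+h\nu\le1$ when $c_1$ is small. Lemma 2.2(3) and Cauchy–Schwarz give $\|\Delta v\|_1^2\le4N'\bar V$. Since $\Delta\tau-B\Delta v\in\mathcal U$,

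$$[\Delta\tau]^2\le\mathcal D+\nu\bar V.\tag{14}$$

**Mean and variance.** Let $\varphi=\widehat\phi-\phi^*$ and $\widetilde\Delta=\widetilde\tau-\tau^*$. Then

$$\widetilde\Delta=\Delta\tau+(S^\top S-I)(\Delta\tau-\Delta^{\mathrm s}).$$

Because $\mathbb E\,qq^\top=I$ and $\mathbb E\,q'q'^\top=S^\top S$,

$$\mathbb E\varphi=\big((I-B^2)\Delta u+\Delta e+B\Delta\tau,\ \ (I-B^2)\Delta u-\Delta e+B\widetilde\Delta\big).$$

By (12), (13), and the monotonicity of $W$, we have $\langle BF\Delta y,\,B\Delta u-\widetilde\Delta\rangle\ge0$. Substituting $BF\Delta y=\Delta\tau-B\Delta v$ gives

$$\Delta u^\top B\Delta\tau+\Delta v^\top B\widetilde\Delta\ge\Delta\tau^\top\widetilde\Delta+\Delta u^\top B^2\Delta v.$$

This inequality is the reason that the two blocks use different random vectors. Combining it with (8), Lemma 2.4, and (14) yields

$$\langle\mathbb E\varphi,\,\bar x-x^*\rangle\ge\mathcal D+\Delta\tau^\top(S^\top S-I)(\Delta\tau-\Delta^{\mathrm s})\ge\mathcal D-\mathcal Q/24.\tag{15}$$

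Since $q$ and $q'$ are sign vectors,

$$\|\varphi\|_\infty\le2\sqrt{\mathcal D}+\|\Delta^{\mathrm s}\|+|q^\top(\Delta\tau-\Delta^{\mathrm s})|+|q'^\top(\Delta\tau-\Delta^{\mathrm s})|.$$

The last two terms have second moments $\|\Delta\tau-\Delta^{\mathrm s}\|^2$ and $\|S(\Delta\tau-\Delta^{\mathrm s})\|^2$. Lemma 2.4 and (14) therefore give, for an absolute constant $C_2$,

$$\mathbb E\|\varphi\|_\infty^2\le C_2\mathcal Q.\tag{16}$$

**Paying for laziness.** By (12), the new value of $\theta$ is $\widetilde\theta-h\varphi$, where

$$\widetilde\theta_i=(1-h\nu-\pi_i)\theta_i+h\nu\theta_i^*+\pi_i\bar\theta_i.$$

Put $\widetilde V=\sum_iD(\widetilde\theta_i,\theta_i^*)$ and $\mathcal A=\sum_i(\Omega_i+\nu)D(\bar\theta_i,\widetilde\theta_i)$. Lemma 2.2(2) gives

$$\widetilde V\le(1-h\nu)V+\sum_i\pi_i(\bar V_i-V_i)-C_1h\mathcal A.\tag{17}$$

We have $h\nu|\theta_i^*|\le1$, so $\cosh\widetilde\theta_i\le3\Omega_i$. By Lemma 2.2(3) and Cauchy–Schwarz,

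$$\|\widetilde x-\bar x\|^2\le6\mathcal A,\qquad\|\widetilde x-\bar x\|_1^2/k'\le3\mathcal A.$$

Apply Lemma 2.4 to the term of $\mathbb E\varphi$ that contains $S^\top S-I$. For large $C_1$, we get

$$\begin{aligned}|\langle\mathbb E\varphi,\,\widetilde x-\bar x\rangle|&\le\sqrt{6\mathcal D}\,\|\widetilde x-\bar x\|+[\Delta\tau-\Delta^{\mathrm s}]\,[B(\widetilde v-\bar v)]\\&=O(\sqrt{\mathcal Q\mathcal A})\ \le\ \mathcal Q/48+C_1\mathcal A.\end{aligned}\tag{18}$$

**One step.** Call the step *short* if $h\|\varphi\|_\infty\le1$. Since $\sum_i\cosh\widetilde\theta_i\le6N'$, Taylor's theorem bounds the value of $V$ after a short step by

$$\widehat V=\widetilde V-h\langle\varphi,\widetilde x-x^*\rangle+9N'h^2\|\varphi\|_\infty^2.$$

This quantity is nonnegative even when the step is not short, because $\|\widetilde x-x^*\|_1^2\le14N'\widetilde V$. Let $\widehat\Psi$ be the new potential with $\widehat V$ in place of $V$.

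The expected change of $\bar V$ is $\sum_i(\pi_i+h\nu/2)(V_i-\bar V_i)$. Its $\pi_i$ terms cancel those in (17). The expected change of the snapshot term is $\frac h4([\Delta\tau]^2-[\Delta^{\mathrm s}]^2)$. Combining (14)–(18),

$$\frac{\mathbb E\widehat\Psi-\Psi}h\le-\frac\nu2(V+\bar V)-\mathcal D+\frac{\mathcal D+\nu\bar V-[\Delta^{\mathrm s}]^2}4+\Big(\frac1{16}+9C_2N'h\Big)\mathcal Q.$$

For small $c_1$, the right side is at most $-\nu V/2-\mathcal Q/8$. Therefore

$$\mathbb E\widehat\Psi\le\Big(1-\frac{h\nu}{16}\Big)\Psi-\frac h{16}\mathcal Q.\tag{19}$$

**Convergence.** Let $\mathcal E_t$ be the event that the first $t$ steps are short and $\Psi_0,\dots,\Psi_t\le\Theta$. Let $\varpi_t$ be the probability that $\mathcal E_t$ holds and the next step is short but ends above $\Theta$. Since $\widehat\Psi\ge0$, (19) implies

$$\mathbb E\big[\Psi_{t+1}\mathbf 1_{\mathcal E_{t+1}}\big]+\Theta\varpi_t+\frac h{16}\mathbb E\big[\mathcal Q_t\mathbf 1_{\mathcal E_t}\big]\le\Big(1-\frac{h\nu}{16}\Big)\mathbb E\big[\Psi_t\mathbf 1_{\mathcal E_t}\big].$$

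Summing over $t$ gives $\sum_t\varpi_t\le0.01$ and $\sum_t\mathbb E[\mathcal Q_t\mathbf 1_{\mathcal E_t}]\le16\Psi_0/h$. By (16) and Markov's inequality, the probability of first leaving these events through a step that is not short is at most $16C_2h\Psi_0\le0.01$.

The same recurrence gives $\mathbb E[\Psi_{T'}\mathbf 1_{\mathcal E_{T'}}]\le e^{-h\nu T'/16}\Psi_0$. With probability at least $0.97$, both $\theta$ and $\tau^{\mathrm s}$ therefore end with high accuracy, and so does $p$.

**Preprocessing.** The seed contains $S$, all $2T'=\widetilde O(k)$ sign vectors, and the uniform reals used for the random updates. Fast Hadamard transforms compute $SBF$, the matrix $BS^\top SBF$, and all rows $q^\top BF$ and $q'^\top BF$ in $\widetilde O(mk)$ operations. We then compute $Z$ and all rows $q^\top BFZ$ and $q'^\top BFZ$ in $\widetilde O(k^{\omega+\eta})$ operations. None of this depends on $(\theta^{\mathrm c},f)$.

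**Cost of a run.** We maintain $\psi$ rather than $\bar y$ or $\bar\tau$. A step needs only

$$q^\top\bar\tau=q^\top B(\bar v+f)+(q^\top BFZ)\psi$$

and its analogue for $q'$. It thus costs $\widetilde O(m)$, apart from the following updates.

- Changing one entry of $\bar\theta$ changes $\psi$ by a multiple of a row of $B^2F$ or $BS^\top SBF$. This costs $\widetilde O(k)$. The expected number of changes is $O(T'h(N'+m\nu))=\widetilde O(m)$.
- Initializing or changing $\tau^{\mathrm s}$, and recomputing $\psi$, costs $\widetilde O(mk)$. The expected number of changes is $T'h\nu=O(\ell)$.

The expected cost is $\widetilde O(mk)$. We abort a run that exceeds $100$ times this bound. It then still succeeds with probability at least $0.9$. The entrywise median of $O(\ell)$ runs with independent seeds succeeds with high probability. □

### 6.3 Final Proof

*Proof of Theorem 1.1.* Compute the splitting of Lemma 4.2 and the initial frame of Lemma 5.2. In each frame, run SampledCentering with the routine of Lemma 6.3 in place of the exact endpoint solution. Use one seed for all $T$ calls.

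The inputs of these calls depend on the seed, so this reuse needs justification. Condition on the seed, and couple the real execution with the ideal execution of Lemma 6.2. Suppose they agree before a step, and the routine has entrywise error at most $\varsigma'$ on their common input. The two noisy outputs are then uniform on cubes in $\mathbb R^{3d}$, at total variation distance at most $3d\varsigma'/\varsigma$. They can be coupled to agree except with that probability.

The law of the ideal execution does not depend on the seed. Lemma 6.3 therefore applies to each of its tame inputs. Take $\varsigma'=\varsigma/(300dT)$, and make the failure probability of Lemma 6.3 at most $1/(100T)$. A union bound shows that the real execution returns a high-accuracy solution of (7) with probability at least $0.95$.

One outer step uses one endpoint call, $O(d/\rho)$ columns of $M$, a product with $L$, and $O(d)$ further operations. With probability $\pi$ it also recomputes $\mathsf E\bar p$. Its expected cost is $\widetilde O(mk+d+ds/\rho)$. Since $T=\widetilde O(\kappa\rho)$, $\rho k=m$, and $\rho\le3s$, an execution has expected cost

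$$\widetilde O\big(\kappa(m^2+ds)+k^{\omega+\eta}\big).$$

Abort it at $100$ times this bound, and take the entrywise median of $O(\ell)$ independent executions. This solves (7) to high accuracy with high probability. Lemmas 5.5 and 5.4 then give a valid frame at half the level.

After $O(\ell)$ frames, $4\mu G\le\epsilon^2/4$. The scales change by constant factors per frame, so they and their inverses stay polynomial. Output $z^0$. Lemma 5.2 and the initial perturbation each contribute error at most $\epsilon/2$. Substituting $m=s=d$ or $m=3ks$ gives the two bounds. □

## References

[AM22] A. Alacaoglu and Y. Malitsky. Stochastic variance reduction for variational inequality methods. *COLT*, 2022.

[AMC21] A. Alacaoglu, Y. Malitsky, and V. Cevher. Forward-reflected-backward method with variance reduction. *Computational Optimization and Applications*, 2021.

[BC17] H. Bauschke and P. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, second edition, 2017.

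[CLS21] M. Cohen, Y. T. Lee, and Z. Song. Solving linear programs in the current matrix multiplication time. *Journal of the ACM*, 2021.

[CNW16] M. Cohen, J. Nelson, and D. Woodruff. Optimal approximate matrix product in terms of stable rank. *ICALP*, 2016.

[CRT06] E. Candès, J. Romberg, and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Communications on Pure and Applied Mathematics*, 2006.

[CW09] K. Clarkson and D. Woodruff. Numerical linear algebra in the streaming model. *STOC*, 2009.

[DMY25] M. Dereziński, C. Musco, and J. Yang. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. *SODA*, 2025.

[DS25] M. Dereziński and A. Sidford. Approaching optimality for solving dense linear systems with low-rank structure. arXiv:2507.11724, 2025; *SODA*, 2026.

[DY24] M. Dereziński and J. Yang. Solving dense linear systems faster than via preconditioning. *STOC*, 2024.

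[FR13] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[GHS20] U. Ghai, E. Hazan, and Y. Singer. Exponentiated gradient meets gradient descent. *ALT*, 2020.

[Gor12] G. Gordon. Fast solutions to projective monotone linear complementarity problems. arXiv:1212.6958.

[GSZ25] Y. Gu, Z. Song, and L. Zhang. Faster algorithms for structured linear and kernel support vector machines. *ICLR*, 2025.

[IMH82] O. Ibarra, S. Moran, and R. Hui. A generalization of the fast LUP matrix decomposition algorithm and applications. *Journal of Algorithms*, 1982.

[JKSW25] Y. Jin, I. Karmarkar, A. Sidford, and J. Wang. Reusing samples in variance reduction. Preprint, 2025.

[JKZ26] S. Jiang, R. Kyng, and G. Zöcklein. Solving linear programs in truly matrix multiplication time. arXiv:2612.24403, 2026.

[KHR20] D. Kovalev, S. Horváth, and P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. *ALT*, 2020.

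[KW11] F. Krahmer and R. Ward. New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property. *SIAM Journal on Mathematical Analysis*, 2011.

[LNPY26] Y. P. Liu, H.-A. Nguyen, R. Peng, and J. Yang. Faster solvers for sparse systems with large spectral outliers. Preprint, 2026.

[LSZ19] Y. T. Lee, Z. Song, and Q. Zhang. Solving empirical risk minimization in the current matrix multiplication time. *COLT*, 2019.

[MJ19] V. Mai and M. Johansson. Curvature-exploiting acceleration of elastic net computations. *ICML*, 2019.

[MM15] C. Musco and C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. *NeurIPS*, 2015.

[NN13] J. Nelson and H. Nguyen. OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings. *FOCS*, 2013.

[Ope26] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.

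[Pas26] R. Pass. Matrix multiplication from polynomial packings: A constructive and elementary proof of $\omega\le9/4$. arXiv:2610.28627, 2026.

[RV08] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*, 2008.

[WZ19] J. Wang and T. Zhang. Utilizing second order information in minibatch stochastic variance reduced proximal iterations. *JMLR*, 2019.

[ZFU22] S. Zhao, Z. Frangella, and M. Udell. NysADMM: Faster composite convex optimization via low-rank approximation. *ICML*, 2022.

## A Proofs of the Corollaries

For a matrix $C$, define

$$M_C=\begin{pmatrix}I&C^\top\\-C&I\end{pmatrix}.$$

Its symmetric part is $I$. Its singular values are the numbers $\sqrt{1+\sigma_i(C)^2}$, each taken twice, together with some ones. So $k$ outliers of $C$ give $2k$ outliers of $M_C$.

If the second block has zero regularizer and zero right-hand side, then (1) for $M_C$ minimizes $\frac12x^\top(C^\top C+I)x-b^\top x+g(x)$. We call this the *ridge problem* for $C$.

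*Proof of Corollary 1.2(1).* Let $H=A^\top A$. A sparse subspace embedding [NN13] gives, in $\widetilde O(\mathrm{nnz}(A))$ operations, a matrix $C$ with $\widetilde O(d)$ rows and $H\preceq C^\top C\preceq3H$. Then $P=C^\top C+I$ satisfies $H\preceq P\preceq4H$.

Define $x^+$ by $b+(P-H)x-Px^+\in\partial g(x^+)$. Monotonicity of $\partial g$ gives $\|x^+-x^*\|_P\le\frac34\|x-x^*\|_P$. Each step is a ridge problem for $C$, which Theorem 1.1(1) solves to high accuracy. Thus $O(\ell)$ steps suffice. □

*Proof of Corollary 1.2(2).* By Lemma 4.1, after reordering columns, $A=[A_1,A_2]$. Here $A_1$ has $O(ks)$ columns, $\|A_2\|^2=O(s)$, and $\|A_2\|_F^2=O(d)$. Embed $A_1$ as above into a matrix $C$ with $\widetilde O(ks)$ rows, and put $P=\operatorname{diag}(C^\top C,0)+sI$. Then

$$H\preceq O(1)P,\qquad P\preceq O(s)H,\qquad\mathrm{tr}(P^{-1}H)=O(ks+d/s).$$

A proximal step in the $P$-norm is separable outside the columns of $A_1$. On those columns it is a ridge problem for $C/\sqrt s$. It therefore costs $\widetilde O(d+(ks)^2+k^{\omega+\eta})$.

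For each row $a_r^\top$ of $A$, estimate the score $a_r^\top P^{-1}a_r$ within a constant factor. This takes $O(\ell)$ linear solves with $P$ and products with $A$, by the Johnson–Lindenstrauss method used in [LNPY26, Lemma 4.5]. Let $\widehat H$ be the unbiased estimate of $H$ from $O(ks+d/s)$ rows, sampled independently in proportion to these estimates. For a constant $C_3$,

$$\mathbb E[\widehat HP^{-1}\widehat H]\preceq HP^{-1}H+O(1)H\preceq C_3H.$$

Take proximal gradient steps of length $h=1/(8C_3)$ in the $P$-norm. Use the gradient estimate $H\bar x+\widehat H(x-\bar x)-b$, with a fresh $\widehat H$ each time. Since the proximal map is nonexpansive,

$$\mathbb E\|x^+-x^*\|_P^2\le\|x-x^*\|_P^2-\tfrac74h\|x-x^*\|_H^2+\tfrac14h\|\bar x-x^*\|_H^2.$$

Set $\bar x\leftarrow x$ with probability $1/s$. The potential $\|x-x^*\|_P^2+hs\|\bar x-x^*\|_H^2$ then contracts in expectation by a factor $1-\Omega(1/s)$. High-accuracy proximal steps add only a negligible error, so $\widetilde O(s)$ steps suffice. Besides its proximal computation, a step has expected cost $\widetilde O(ks^2+d+n)$. Summing gives the bound. □

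*Proof of Corollary 1.3.* For part 1, divide the objective by $\varrho$ and take $M=I+Q/\varrho$. At most $2d_\varrho$ eigenvalues of $Q$ exceed $\varrho$. Theorem 1.1(1) therefore applies with $k=\min\{n,\lceil2d_\varrho\rceil\}$ and $\kappa=2$.

For part 2, put $h_i(y)=f_i^*(y)-y^2/2$ and $y_i=f_i'((Ax)_i)$. The optimality conditions are $-x-A^\top y\in\partial g(x)$ and $Ax-y\in\partial h(y)$. Together they form (1) for the matrix $M_A$, and Theorem 1.1(1) applies. □
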